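\documentclass[a4paper,10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proofof}[1]{\par\smallskip\noindent\textit{Proof of #1:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gnl}{\gamma_{\mathrm{nl}}}
\newcommand{\glin}{\gamma_{\mathrm{lin}}}
\newcommand{\ginf}{\gamma_{\infty}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf $L_{2+}$ Induced Norm Synthesis for Stable LTI Plants:\\
ReLU Controllers and a Sharp $\sqrt2$ Bound\\ on the Advantage of Nonlinear Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
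\maketitle

\begin{abstract}
We study output feedback design for continuous-time LTI plants whose disturbance is known to be nonnegative, so that performance is measured by the $L_{2+}$ induced norm. The plant is stable and finite dimensional, with no feedthrough from disturbance to regulated output or from control to measurement, and the performance must tolerate small sensor noise. For signed disturbances, nonlinear control cannot improve the optimal $L_2$ gain. We show that for nonnegative disturbances it can, and that the supremum of the improvement factor over linear, possibly time-varying, controllers is exactly $\sqrt2$. No causal controller achieves less than $1/\sqrt2$ times the optimal $H_\infty$ norm. If every sinusoidal disturbance can be cancelled and two constant rank conditions hold, this bound is approached when the disturbance enters through a long chain of identical first-order all-pass sections. Such a chain has no effect on what linear controllers can achieve. We also prove, without the cancellation and rank conditions, that sampled-data controllers built on finite ReLU networks come arbitrarily close to the best nonlinear performance.
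\end{abstract}

\section{Introduction}

Many disturbances have a known sign. Examples are inflows, loads, and the outputs of rectified linear units (ReLUs) in a neural network. The $L_{2+}$ induced norm is the $L_2$ gain of a system over such inputs. It gives a small gain theorem for nonlinearities with nonnegative outputs \cite{Motooka}, and Ebihara et al.\ \cite{Source} bounded it from above by positive filters and copositive programming. The subsequent work \cite{Lp} proved the sharp inequality $\|G\|_{2+}\ge\|G\|/\sqrt2$ for linear systems, where $\|G\|$ is the usual $L_2$ gain.

These results evaluate a given linear loop. If the norm is to be used for designing the loop, two questions come first.
\begin{itemize}
\item[(i)] How much can feedback gain from knowing the sign of the disturbance? The inequality of \cite{Lp} does not apply to a nonlinear closed loop.
\item[(ii)] Which controllers should we search over? For signed disturbances, LTI controllers are as good as nonlinear time-varying ones \cite{KP}. If this remained true, minimizing the norm studied in \cite{Source} over LTI controllers would solve the design problem.
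\end{itemize}

We answer both questions for the stable plants and the noise-tolerant notion of performance specified in Section~\ref{sub:problem}. Let $\ginf$ be the optimal $H_\infty$ norm, and let $\glin$ and $\gnl$ be the optimal $L_{2+}$ performance of linear and of arbitrary causal controllers. Theorem~\ref{th:floor} shows that
\[
\ginf/\sqrt2\le\gnl\le\glin\le\ginf .
\]
The main result, Theorem~\ref{th:main}, shows that the left end is approached for a whole class of problems. Suppose that each sinusoidal disturbance can be cancelled, and that the control and measurement channels have constant rank on the imaginary axis. If the disturbance first passes through the all-pass filter $((1-s)/(1+s))^N$, then $\ginf$ and $\glin$ do not change, whereas $\gnl\to\ginf/\sqrt2$ as $N\to\infty$. For a scalar sensitivity problem we obtain $\glin=1$ and $\gnl\to1/\sqrt2$. Thus a linear design can lose the entire benefit of nonnegativity. Theorem~\ref{th:relu} identifies a class that loses nothing: controllers made of positive filters, a sampler, and a finite ReLU network.

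Nonlinear controllers are known to outperform linear ones for the peak-to-peak gain \cite{Stoorvogel}, and ReLU controllers to do so under actuator constraints \cite{CE}. Here the cost is quadratic and the control is unconstrained. Closer to our mechanism is the fact that a non-Gaussian i.i.d.\ sequence passed through a nonminimum phase filter can often be predicted better nonlinearly than linearly \cite{SSW,Rosenblatt}. We need a worst-case version, with one predictor for all nonnegative signals and with the optimal constant. The predictor follows the gradient of a majorizing function, an idea taken from potential-based online learning and Burkholder's method \cite{CL,FRS}. The main work is to construct this function from the dispersion of the all-pass chain.

Notation: $|\cdot|$ is the Euclidean or spectral norm, and $X^\dagger$ is the Moore--Penrose inverse of $X$. We write $x_\pm:=\max(\pm x,0)$, entrywise. The set of real rational, proper, stable transfer matrices is $RH_\infty$.

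\section{Preliminaries}

\subsection{Norms for Signals and Systems}

Signals are real. We write $L_2:=L_2[0,\infty)$, regard it as a subspace of $L_2(\R)$, and let $L_{2+}$ be its cone of entrywise nonnegative signals. The symbol $\|\cdot\|$ denotes both the $L_2$ norm and the induced norm. For a linear operator $G$, we set
\[
\|G\|_{2+}:=\sup\{\|Gw\|:\ w\in L_{2+},\ \|w\|=1\}.
\]
An LTI system also acts on $L_2(\R)$, where its adjoint is $G^*$. A map has \emph{delay} $h$ if its output up to time $t$ is determined by its input up to time $t-h$. It is \emph{causal} if this holds with $h=0$. The functional
\[
\Psi(g):=\|g_+\|^2-\|g_-\|^2=\sum_i\int g_i|g_i|\,dt
\]
measures the sign imbalance of $g$. It satisfies
\begin{equation}\label{eq:Psi}
2\|g_+\|^2=\|g\|^2+\Psi(g),\qquad
|\Psi(g)-\Psi(g')|\le\|g-g'\|(\|g\|+\|g'\|).
\end{equation}

\subsection{Sampling and ReLU Networks}

Given $\Delta>0$, we call $[k\Delta,(k+1)\Delta)$ the $k$th \emph{cell}. Let $\Pi$ be the orthogonal projection that replaces a signal by its average on each cell. By Poincar\'e's inequality, a convolution operator $F$ satisfies
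\begin{equation}\label{eq:sample}
\|(I-\Pi)F\|=\|F^*(I-\Pi)\|\le\Delta\sup_{\omega}|\omega F(\ii\omega)|.
\end{equation}
A \emph{ReLU network} is a finite composition of linear maps and maps $x\mapsto x_+$, without biases. It is positively homogeneous and globally Lipschitz.

\subsection{The $H_\infty$ Distance Formula}

\begin{proposition}[{\cite[Sec.~8.1]{Francis}}]\label{pr:dist}
Let $T_1,T_2,T_3\in RH_\infty$. Suppose that $T_2$ has full column rank and $T_3$ has full row rank on the imaginary axis and at infinity. Then
\[
\inf_{Q\in RH_\infty}\|T_1+T_2QT_3\|=\sup\ip{\zeta}{T_1d},
\]
where the supremum is over unit vectors $d,\zeta\in L_2(\R)$ with $T_3d\in L_2$ and $\zeta\perp T_2L_2$.
\end{proposition}

\section{$L_{2+}$ Induced Norm Synthesis}

\subsection{Problem Description}\label{sub:problem}

Throughout, a \emph{plant} is a system with zero initial state of the form
\begin{equation}\label{eq:P}
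P:\quad z=P_{11}w+P_{12}u,\qquad y=P_{21}w+P_{22}u+n,
\end{equation}
where $P_{ij}\in RH_\infty$, and $P_{11}$ and $P_{22}$ are strictly proper. The signals $w,u,z,y,n$ are the disturbance, control, regulated output, measurement, and sensor noise.

Let $\mathcal Q$ be the set of causal maps $Q:L_2\to L_2$ of finite gain, that is, with $\|Q(r)\|\le C\|r\|$ for some $C$. No continuity is assumed. A controller $u=K(y)$ satisfies $u=K(r+P_{22}u)$, where $r:=P_{21}w+n$. Hence, if the loop is well posed and has finite gain, then $u=Q(r)$ for some $Q\in\mathcal Q$. Conversely, a globally Lipschitz $Q\in\mathcal Q$ is realized by the internal model controller $u=Q(y-P_{22}u)$. This equation is well posed because $P_{22}$ is strictly proper.

\begin{definition}
The performance $\gamma(Q)$ of $Q\in\mathcal Q$ is the infimum of those $\gamma\ge0$ for which, with some $C<\infty$,
\begin{equation}\label{eq:perf}
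\|P_{11}w+P_{12}Q(P_{21}w+n)\|\le\gamma\|w\|+C\|n\|\qquad(\forall w\in L_{2+},\ n\in L_2).
\end{equation}
\end{definition}

The noise term excludes performance levels that are lost under arbitrarily small noise. For a Lipschitz $Q$ it costs nothing, and $\gamma(Q)$ is the noise-free gain over $L_{2+}$. In particular, for linear $Q$ we have $\gamma(Q)=\|G_Q\|_{2+}$, where $G_Q:=P_{11}+P_{12}QP_{21}$. We compare
\[
\gnl:=\inf_{Q\in\mathcal Q}\gamma(Q),\qquad
\glin:=\inf_{Q\in\mathcal Q,\ Q\ \mathrm{linear}}\gamma(Q),\qquad
\ginf:=\inf_{Q\in RH_\infty}\|G_Q\|.
\]
The value $\glin$ allows time-varying and infinite-dimensional controllers.

\subsection{Motivating Example: Design against Nonnegative Nonlinearities}\label{sub:motiv}

Close a second loop by $w=\Phi(z)+d$, where $d\in L_2$ and $\Phi$ is causal, has nonnegative output, and has gain at most $\rho$. If $Q$ is Lipschitz and $\gamma>\gamma(Q)$, every solution satisfies
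\[
\|z\|_{[0,T]}\le\gamma\rho\|z\|_{[0,T]}+C(\|d\|+\|n\|)\qquad(\forall T>0).
\]
So the loop has finite gain whenever $\rho\gamma(Q)<1$. This is the small gain argument of \cite{Motooka}. Minimizing $\gamma(Q)$ therefore maximizes a guaranteed stability margin.

\subsection{Basic Results}

The first theorem limits what any controller can do. It extends the linear inequality of \cite[Theorem~3]{Lp} to nonlinear feedback. Superposition is replaced by a pair of disturbances that the controller cannot tell apart.

\begin{theorem}\label{th:floor}
Every plant \eqref{eq:P} satisfies $\ginf/\sqrt2\le\gnl\le\glin\le\ginf$.
\end{theorem}

\begin{proofof}{Theorem~\ref{th:floor}}
Only the first inequality needs proof. Let $Q\in\mathcal Q$ satisfy \eqref{eq:perf}. Replace $z$ by $(z,\delta u)$, and add to $y$ a term $\delta w'$, where $w'$ is a new disturbance. This does not decrease $\ginf$. Since $Q$ has finite gain, it satisfies \eqref{eq:perf} for the enlarged plant with $\gamma+O(\delta)$ in place of $\gamma$. As $\delta>0$ is arbitrary, we may assume that $(P_{11},P_{12},P_{21})$ meets the rank conditions of Proposition~\ref{pr:dist}.

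Take $d,\zeta$ as in that proposition. Let $d_T$ be the restriction of $d(\cdot-T)$ to $[0,\infty)$, and let $n_T$ be the restriction of $P_{21}d_T$ to $[0,T]$. Then $\|d_T-d(\cdot-T)\|\to0$ as $T\to\infty$. Since $P_{21}d$ vanishes at negative times, $\|n_T\|\to0$ as well.

Consider the two inputs $(w,n)=((d_T)_+,0)$ and $(w,n)=((d_T)_-,n_T)$, with responses $u^\pm,z^\pm$. They produce the same signal $r$ on $[0,T]$, so $u^+-u^-$ vanishes there. Hence $P_{12}(u^+-u^-)$ is orthogonal to $\zeta(\cdot-T)$, and
\[
\ip{\zeta(\cdot-T)}{P_{11}d_T}=\ip{\zeta(\cdot-T)}{z^+-z^-}
\le\gamma\big(\|(d_T)_+\|+\|(d_T)_-\|\big)+C\|n_T\|\le\sqrt2\gamma+C\|n_T\|.
\]
Letting $T\to\infty$ and taking the supremum over $d,\zeta$ gives $\ginf\le\sqrt2\gamma$.
\end{proofof}

We next put an all-pass chain in the disturbance channel. Define
\[
\Theta(s):=\frac{1-s}{1+s},\qquad
P_N:=\begin{bmatrix}P_{11}\Theta^N&P_{12}\\P_{21}\Theta^N&P_{22}\end{bmatrix}.
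\]

\begin{proposition}\label{pr:lin}
We have $\glin(P)=\inf_{Q\in H_\infty}\|G_Q\|_{2+}$. Moreover, $\glin(P_N)=\glin(P)$ and $\ginf(P_N)=\ginf(P)$ for all $N$.
\end{proposition}

\begin{proofof}{Proposition~\ref{pr:lin}}
We use the standard averaging argument; compare \cite{SD}. Let $Q\in\mathcal Q$ be linear and let $S_t$ be the right shift by $t\ge0$. By causality, $QS_t=S_tQ_t$ for a causal $Q_t$ with $\|Q_t\|\le\|Q\|$. Then $Q_tS_\tau=S_\tau Q_{t+\tau}$ and $G_QS_t=S_tG_{Q_t}$, so $\|G_{Q_t}\|_{2+}\le\|G_Q\|_{2+}$. Let $\bar Q$ be the weak average of $Q_t$ under an invariant mean on $[0,\infty)$. It commutes with all shifts, so $\bar Q\in H_\infty$, and $\|G_{\bar Q}\|_{2+}\le\|G_Q\|_{2+}$.

For $Q\in H_\infty$, the closed loop of $P_N$ is $G_Q\Theta^N=\Theta^NG_Q$. Since $\Theta$ is an isometry, neither norm depends on $N$.
\end{proofof}

\section{Better Performance by Nonlinear Prediction}

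A nonlinear controller need not commute with $\Theta$. The next theorem determines the effect of this as the chain becomes long.

\begin{theorem}\label{th:main}
Suppose that the plant \eqref{eq:P} satisfies the following conditions.
\begin{itemize}
\item[(a)] The ranks of $P_{12}(\ii\omega)$ and $P_{21}(\ii\omega)$ do not depend on $\omega\in\R$.
\item[(b)] For each $\omega\in\R$, there is a matrix $X$ with $P_{11}(\ii\omega)+P_{12}(\ii\omega)XP_{21}(\ii\omega)=0$.
\end{itemize}
Then $\displaystyle\lim_{N\to\infty}\gnl(P_N)=\ginf(P)/\sqrt2$.
\end{theorem}

Condition (b) says that each sinusoid can be cancelled. Both conditions hold if $P_{12}$ is right invertible and $P_{21}$ is left invertible at every finite frequency. In particular, they hold for scalar channels without imaginary zeros.

The idea of the proof is to predict the output $G\Theta^Nw$ left by a linear design, where $\|G\|\le1$. Let $\xi$ be the prediction error and put $g:=\Theta^{*N}G^*\xi$. If $\xi$ were orthogonal to the prediction, then $\|\xi\|^2=\ip wg\le\|w\|\|g_+\|$. If also $\Psi(g)=0$, then $\|\xi\|\le\|w\|/\sqrt2$ by \eqref{eq:Psi}. We shall build a predictor whose correlation with $\xi$ compensates for any positive value of $\Psi(g)$.

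Five lemmas are used. The first, proved in the appendix, says that the chain spreads a band-limited pulse into a chirp, and that a product of an odd number of chirps has small mean.

\begin{lemma}\label{le:chirp}
Let $\mathcal F$ be a finite set of complex functions in $C_c^\infty(0,\infty)$. For $f\in\mathcal F$ and $N\ge1$, put
\[
k_{f,N}(x):=\frac{\sqrt N}{\pi}\operatorname{Re}\int_0^\infty f(\omega)e^{\ii N(2\arctan\omega-x\omega)}d\omega .
\]
There are real functions $\chi_{f,N}$ vanishing outside $(0,2)$, and positive constants $B,C_d,\kappa_d$ independent of $N$, with the following properties.
\begin{itemize}
\item[(i)] $|\chi_{f,N}(x)|\le B$ and $|k_{f,N}(x)-\chi_{f,N}(x)|\le BN^{-1}(1+x^2)^{-1}$ for all $x\in\R$.
\item[(ii)] For every odd $d$, all $f_l\in\mathcal F$ and $s_l\in\R$, and every interval $\mathcal J$,
\[
\Big|\int_{\mathcal J}\prod_{l=1}^d\chi_{f_l,N}(s_l-\tau)\,d\tau\Big|\le C_dN^{-\kappa_d}.
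\]
\end{itemize}
\end{lemma}

In the next two lemmas, integrals and the norms $\|\cdot\|_p$ are taken on a probability space.

\begin{lemma}\label{le:mom}
For each $\delta>0$, there are an even $p\ge4$ and a constant $C$ such that every bounded real function $v$ satisfies
\begin{equation}\label{eq:mom}
\Big|\int v|v|\Big|\le\delta\Big(\|v\|_4^2+\frac1p\|v\|_p^2\Big)+C\sum_{d<p,\ d\ \mathrm{odd}}\Big|\int v^d\Big|^{2/d}.
\end{equation}
\end{lemma}

\begin{proofof}{Lemma~\ref{le:mom}}
Let $L^2=8/\delta$. Extend $x|x|$ from $[-L,L]$ to an odd continuous periodic function bounded by $L^2$, and approximate it within $\delta/4$ by a finite sum $\sigma(x)=\sum_kb_k\sin(\lambda_kx)$. Then $\big|x|x|-\sigma(x)\big|\le\frac\delta4(1+x^4)$ on $\R$. Choose an even $p\ge4$ with
\[
\sum_k|b_k|\lambda_k^p\,p^{p/2}/p!\le\delta/4,
\]
and let $\sum_{d<p}a_dx^d$ be the Taylor polynomial of $\sigma$. It has only odd powers.

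Both sides of \eqref{eq:mom} are homogeneous of degree two, so assume $\|v\|_4^2+\|v\|_p^2/p=1$. Then $\int v^4\le1$ and $\int v^p\le p^{p/2}$, and Taylor's theorem gives
\[
\Big|\int v|v|\Big|\le\frac\delta2+\frac\delta4+\sum_{d<p}|a_d|\Big|\int v^d\Big|.
\]
For $d\ge3$, the bound $|\int v^d|\le p^{d/2}$ gives $|\int v^d|\le p^{d/2-1}|\int v^d|^{2/d}$. For $d=1$, we use $|a_1\int v|\le\delta/4+a_1^2\delta^{-1}|\int v|^2$.
\end{proofof}

We call a $C^1$ function $U:\R^m\to\R$ \emph{$A$-flat} if $U(0)=0$, $\nabla U(0)=0$, and
\[
|\partial_jU(c)-\partial_jU(c')|\le A\sum_i|c_i-c_i'|\qquad(\forall j,c,c').
\]
Only the individual entries of the Hessian are bounded here. Its operator norm may be large.

\begin{lemma}\label{le:flat}
Fix positive constants $A$, $B$, and $C_d,\kappa_d$ for odd $d$. The following holds for all sufficiently large $N$. If $m\le BN$ and real functions $\varphi_1,\dots,\varphi_m$ satisfy
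\[
|\varphi_j|\le B,\qquad\Big|\int\varphi_{j_1}\cdots\varphi_{j_d}\Big|\le C_dN^{-\kappa_d}
\]
for all odd $d$ and all indices, then there is an $A$-flat $U$ such that $U(c)\ge|\int v|v||$ for all $c\in\R^m$, where $v:=\sum_jc_j\varphi_j$.
\end{lemma}

\begin{proofof}{Lemma~\ref{le:flat}}
We majorize each term of \eqref{eq:mom} using the following observation. If a homogeneous polynomial $R\ge0$ of degree $D\ge2$ satisfies
\begin{equation}\label{eq:R}
|\partial_jR|\le bR^{1-1/D},\qquad|\partial_i\partial_jR|\le b^2R^{1-2/D},
\end{equation}
then $R^{2/D}$ is $(4b^2/D)$-flat. Indeed, the chain rule bounds every second partial derivative of $(R+\eta)^{2/D}$ by $4b^2/D$, and its gradient vanishes at $0$. We then let $\eta\downarrow0$ and apply the Arzel\`a--Ascoli theorem to the gradients.

For even $p$, the polynomial $R=\int v^p$ satisfies \eqref{eq:R} with $b=pB$ by H\"older's inequality. Hence $\|v\|_4^2+\|v\|_p^2/p$ is $20B^2$-flat, whatever the value of $p$.

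Now fix an odd $d$ and an even $q>d/\kappa_d$. Then $\theta_d:=(BN)^{d/q}C_dN^{-\kappa_d}\to0$ as $N\to\infty$. For $0\le k\le d$ and $J=(j_1,\dots,j_{d-k})\in\{1,\dots,m\}^{d-k}$, define
\[
\mu_{k,J}(c):=\theta_d^{-1}\int v^k\varphi_{j_1}\cdots\varphi_{j_{d-k}},\qquad
Y_k:=\Big(\sum_J\mu_{k,J}^q\Big)^{1/q}.
\]
The hypothesis gives $Y_0\le1$. Put
\[
D:=q\,d!,\qquad R:=\sum_{k=1}^d(Y_k^q)^{d!/k},\qquad\nu:=R^{1/D}.
\]
Then $R$ is a homogeneous polynomial of degree $D$, and $Y_k\le\nu^k$ for $0\le k\le d$.

Since $\partial_j\mu_{k,J}=k\mu_{k-1,(j,J)}$, the $\ell_q$ norm over $J$ of $\partial_j\mu_{k,J}$ is at most $k\nu^{k-1}$. Likewise, that of $\partial_i\partial_j\mu_{k,J}$ is at most $k(k-1)\nu^{k-2}$, and is zero for $k=1$. H\"older's inequality yields
\[
|\partial_jY_k^q|\le qk\,\nu^{qk-1},\qquad|\partial_i\partial_jY_k^q|\le qk(qk-1)\nu^{qk-2}.
\]
Thus the first and second partial derivatives of each summand of $R$ are bounded by $D\nu^{D-1}$ and $D(D-1)\nu^{D-2}$, and \eqref{eq:R} holds with $b=dD$. So $U_d:=\nu^2$ is $4d^2D$-flat, with a constant independent of $N$, and
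\[
\Big|\int v^d\Big|^{2/d}=(\theta_dY_d)^{2/d}\le\theta_d^{2/d}U_d .
\]
Finally, apply Lemma~\ref{le:mom} with $\delta=A/(40B^2)$ and set
\[
U:=\delta\Big(\|v\|_4^2+\frac1p\|v\|_p^2\Big)+C\sum_{d<p,\ d\ \mathrm{odd}}\theta_d^{2/d}U_d .
\]
This function majorizes $|\int v|v||$ and is $(A/2+o(1))$-flat, where the $o(1)$ term depends only on $N$ and the given constants.
\end{proofof}

The partial derivatives of a flat function change little when the last few coordinates are withheld. This gives a quadratic inequality for a map with long delay.

\begin{lemma}\label{le:H}
Let $G\in RH_\infty$ satisfy $\|G\|\le1$ and $G(0)=G(\infty)=0$, and let $h,\eps>0$. For all sufficiently large $N$, there is a map $H$ on locally square integrable signals on $\R$, with delay $h$ and $H(0)=0$, such that
\begin{equation}\label{eq:H}
\tfrac12\Psi(\Theta^{*N}G^*\xi)\le\ip{H(\xi)}{\xi}+\eps\|\xi\|^2
\end{equation}
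for every compactly supported $\xi\in L_2(\R)$.
\end{lemma}

\begin{proofof}{Lemma~\ref{le:H}}
Since $\Psi$ is a sum over components, we may treat each column of $G$ with a smaller $\eps$ and add the resulting maps. So let $G$ be of size $n_z\times1$. Choose an even smooth frequency cutoff $0\le\beta\le1$, compactly supported in $\R\setminus\{0\}$, such that $\tilde G:=\beta G$ satisfies $\|G-\tilde G\|\le\eps/4$. By \eqref{eq:sample}, choose $\Delta$ with $\|\tilde G^*(I-\Pi)\|\le\eps/4$. For $\tilde g:=\Theta^{*N}\tilde G^*\Pi\xi$, \eqref{eq:Psi} gives
\begin{equation}\label{eq:H1}
\Psi(\Theta^{*N}G^*\xi)\le\Psi(\tilde g)+\eps\|\xi\|^2.
\end{equation}

Let $(e_j)_{j\in\Z}$ be the orthonormal basis of the range of $\Pi$ formed by normalized cell indicators times coordinate vectors. We order it so that the cell of $e_j$ starts at $t_j:=\lfloor j/n_z\rfloor\Delta$, and put $c_j:=\ip{\xi}{e_j}$. For $\omega>0$, the Fourier transform of $\tilde G^*e_j$ is $f_j(\omega)e^{-\ii\omega t_j}$, where $f_j$ is one of $n_z$ fixed functions in $C_c^\infty(0,\infty)$. The frequency response of $\Theta^*$ is $e^{2\ii\arctan\omega}$. Therefore
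\[
\sqrt N\,\tilde g(N\tau)=\sum_jc_jk_{f_j,N}(t_j/N-\tau).
\]
This rescaling preserves both the $L_2$ norm and $\Psi$.

Put $\varphi_j(\tau):=\chi_{f_j,N}(t_j/N-\tau)$. By Lemma~\ref{le:chirp}(i), the differences $\rho_j(\tau):=k_{f_j,N}(t_j/N-\tau)-\varphi_j(\tau)$ satisfy
\[
\sup_\tau\sum_j|\rho_j(\tau)|=O(1),\qquad\sup_j\int|\rho_j|=O(N^{-1}).
\]
The Schur test gives $\|\sum_jc_j\rho_j\|=O(N^{-1/2})|c|$. Since $|c|\le\|\xi\|$, for large $N$ we obtain from \eqref{eq:Psi} that
\begin{equation}\label{eq:H2}
\Psi(\tilde g)\le\Psi\Big(\sum_jc_j\varphi_j\Big)+\frac\eps2\|\xi\|^2.
\end{equation}

For $k\in\Z$, only the indices in $I_k:=\{j:\ kN\le t_j<(k+3)N\}$ contribute on $[k,k+1]$. There are $O(N)$ of them, and each $j$ belongs to three of the sets $I_k$. Set
\[
\ell:=n_z(\lceil h/\Delta\rceil+1),\qquad A:=\eps/(6\ell).
\]
By Lemma~\ref{le:chirp}, we can apply Lemma~\ref{le:flat} on each interval $[k,k+1]$, with constants independent of $k$. For large $N$, this gives $A$-flat functions $V_k$ of the variables $(c_j)_{j\in I_k}$ such that $\Psi(\sum_jc_j\varphi_j)\le\sum_kV_k(c)$.

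Let $c^{(j)}$ be $c$ with all entries after the $j$th set to zero. For $j\in I_k$, flatness gives
\[
V_k(c^{(j)})-V_k(c^{(j-1)})\le c_j\,\partial_jV_k(c^{(j-\ell)})+A|c_j|\sum_{j-\ell<i\le j}|c_i|.
\]
Define
\[
H(\xi):=\frac12\sum_j\Big(\sum_{k:\,j\in I_k}\partial_jV_k(c^{(j-\ell)})\Big)e_j .
\]
Each coefficient depends on finitely many $c_i$, whose cells end no later than $t_j-h$. So $H$ has delay $h$, and $H(0)=0$. Summing the last inequality over $j\in I_k$ and over $k$, we find
\[
\Psi\Big(\sum_jc_j\varphi_j\Big)\le2\ip{H(\xi)}{\xi}+3A\ell|c|^2\le2\ip{H(\xi)}{\xi}+\frac\eps2\|\xi\|^2.
\]
Together with \eqref{eq:H1} and \eqref{eq:H2}, this is \eqref{eq:H}.
\end{proofof}

\begin{lemma}\label{le:pred}
Let $G$ be as in Lemma~\ref{le:H}, and let $h>0$ and $0<\eps\le1/4$. For all sufficiently large $N$, there is a map $\mathcal R$ with delay $h$, defined on signals $f\in L_2(\R)$ that vanish before some time, such that
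\begin{equation}\label{eq:pred}
\|f-\mathcal R(f)\|\le\Big(\frac1{\sqrt2}+2\eps\Big)\|w\|+4\|f-G\Theta^Nw\|\qquad(\forall w\in L_{2+}).
\end{equation}
In particular, $\|\mathcal R(f)\|\le5\|f\|$.
\end{lemma}

\begin{proofof}{Lemma~\ref{le:pred}}
Starting from rest, solve $\xi=f-H(\xi)$ on successive intervals of length $h$, and put $\mathcal R(f):=H(\xi)$. This map has delay $h$. Let $\xi_T$ be the truncation of $\xi$ at time $T$, and set $e:=f-G\Theta^Nw$ and $g:=\Theta^{*N}G^*\xi_T$. By causality,
\[
\|\xi_T\|^2=\ip wg+\ip e{\xi_T}-\ip{H(\xi_T)}{\xi_T}.
\]
Since $w\ge0$, we obtain from \eqref{eq:Psi} and \eqref{eq:H} that
\[
\ip wg\le\tfrac14\|w\|^2+\|g_+\|^2
\le\tfrac14\|w\|^2+(\tfrac12+\eps)\|\xi_T\|^2+\ip{H(\xi_T)}{\xi_T}.
\]
The terms containing $H$ cancel, leaving $(\frac12-\eps)\|\xi_T\|^2\le\frac14\|w\|^2+\|e\|\|\xi_T\|$. Hence
\[
\|\xi_T\|\le\frac{\|w\|}{\sqrt{2-4\eps}}+\frac{\|e\|}{1/2-\eps}.
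\]
Letting $T\to\infty$ and using $\eps\le1/4$ proves \eqref{eq:pred}. The last claim follows by taking $w=0$.
\end{proofof}

It remains to attach this predictor to an $H_\infty$ controller.

\begin{proofof}{Theorem~\ref{th:main}}
Theorem~\ref{th:floor} and Proposition~\ref{pr:lin} give $\gnl(P_N)\ge\ginf(P)/\sqrt2$ for all $N$.

For the converse, we first show that $\ginf(P)$ is approached by closed loops vanishing at $0$ and $\infty$. Take a real solution $X$ of (b) at $\omega=0$ and put $Q_*:=X/(s+1)$. Then $G_{Q_*}$ vanishes at $0$ and $\infty$. Given $Q_1\in RH_\infty$ and $\eta>0$, set
\[
\lambda_\eta:=\frac{s}{(s+\eta)(\eta s+1)},\qquad Q_0:=\lambda_\eta Q_1+(1-\lambda_\eta)Q_*.
\]
Then $G:=G_{Q_0}=\lambda_\eta G_{Q_1}+(1-\lambda_\eta)G_{Q_*}$ also vanishes at $0$ and $\infty$. On the imaginary axis, $|\lambda_\eta|\le1$ and $\lambda_\eta\to1$ locally uniformly away from $0$ as $\eta\to0$. Hence $\|G\|\le\|G_{Q_1}\|+o(1)$.

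It thus suffices to prove $\limsup_N\gnl(P_N)\le\|G\|/\sqrt2$ for such a $G$. This is trivial if $G=0$, and otherwise we scale $z$ so that $\|G\|=1$. Fix $0<\eps\le1/4$ and an even smooth compactly supported cutoff $0\le\beta\le1$ with $\|(1-\beta)G\|\le\eps$. Define $\Lambda:=\beta P_{12}P_{12}^\dagger$ frequency by frequency. Then $\|\Lambda\|\le1$, and (b) gives
\[
\Lambda G=\beta G,\qquad GP_{21}^\dagger P_{21}=G.
\]
By (a), the responses $\beta P_{12}^\dagger$ and $\beta GP_{21}^\dagger$ are smooth and compactly supported, so they have real integrable kernels. Truncating these kernels to $[-h/3,h/3]$ with $h$ large gives convolution operators $W_1,W_2$ such that
\[
\|P_{12}W_1-\Lambda\|\le\eps,\qquad\|W_2P_{21}-G\|\le2\eps .
\]
The number $h$ does not depend on $N$. For large $N$, take $\mathcal R$ from Lemma~\ref{le:pred} and define
\[
Q(r):=Q_0r-W_1\mathcal R(W_2r).
\]
The second term has delay $h/3$ and finite gain, so $Q\in\mathcal Q$.

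Let $w\in L_{2+}$ and $r=P_{21}\Theta^Nw+n$. Then $f:=W_2r=G\Theta^Nw+e$, where $\|e\|\le2\eps\|w\|+\|W_2\|\|n\|$. The regulated output of $P_N$ is
\[
z=\Lambda(f-\mathcal R(f))-\Lambda e+(1-\beta)G\Theta^Nw+(\Lambda-P_{12}W_1)\mathcal R(f)+P_{12}Q_0n .
\]
By Lemma~\ref{le:pred},
\[
\|z\|\le\Big(\frac1{\sqrt2}+3\eps\Big)\|w\|+5\|e\|+5\eps(\|w\|+\|e\|)+\|P_{12}Q_0\|\|n\|.
\]
Therefore $\gamma(Q)\le1/\sqrt2+21\eps$ for all large $N$, which proves the theorem.
\end{proofof}

\begin{remark}
Condition (b) cannot simply be omitted. If $P_{12}=0$ and $P_{11}=1/(s+1)$, then $\gnl(P_N)=\ginf(P)=1$ for every $N$.
\end{remark}

\section{Construction of ReLU Controllers}

The set $\mathcal Q$ contains discontinuous maps with unbounded memory. We now show that a much smaller class suffices. A \emph{ReLU controller} is an internal model controller $u=Q(y-P_{22}u)$ in which $Q$ has the form
\[
a_k=\frac1\Delta\int_{k\Delta}^{(k+1)\Delta}(Fr)(t)\,dt,\qquad
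b(t)=\mathcal N(a_{k-1},\dots,a_{k-M})\ \text{ on cell }k,\qquad Q(r)=Fb .
\]
Here $\mathcal N$ is a ReLU network, $M$ is finite, and $F=1/(\eta s+1)$ with $\eta>0$. As in \cite{Source}, it matters that $F$ is a positive filter, so that it maps $L_{2+}$ into itself. Such a $Q$ is causal and globally Lipschitz.

\begin{theorem}\label{th:relu}
For every plant \eqref{eq:P}, the infimum of $\gamma(Q)$ over ReLU controllers equals $\gnl$.
\end{theorem}

The proof uses one lemma, which is proved in the appendix. A map $\Gamma$ of block vectors $a=(a_1,\dots,a_M)$ is called causal if its $j$th block $\Gamma_j(a)$ depends only on $a_1,\dots,a_j$.

\begin{lemma}\label{le:net}
Let $\Gamma$ be a causal map between finite-dimensional spaces with $|\Gamma(a)|\le C|a|$, and let $\eps>0$. There is a causal ReLU network $\tilde\Gamma$ such that, for every $a$, the vector $\tilde\Gamma(a)$ is within distance $\eps|a|$ of a point of
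\[
\operatorname{conv}\{\lambda\Gamma(a'/\lambda):\ \lambda>0,\ |a'-a|\le\eps|a|\}.
\]
\end{lemma}

\begin{proofof}{Theorem~\ref{th:relu}}
Let $Q\in\mathcal Q$ satisfy \eqref{eq:perf} and have gain at most $C$, and let $0<\eps<1$. Implied constants below depend only on $P,\gamma,C$. Let $S$ be the delay by $\Delta$. Since $P_{11}$ is strictly proper, we can choose $\eta$ and then $\Delta$, using \eqref{eq:sample}, so that
\begin{equation}\label{eq:F}
\|(1-F^2S)P_{11}\|\le\eps,\qquad\|(I-\Pi)F\|\le\eps,\qquad\|F(I-\Pi)\|\le\eps .
\end{equation}

We localize in time by a standard quadratic partition of unity. For $k\in\Z$, let $E_k$ be multiplication by the indicator of $[k\Delta,(k+M)\Delta)$. The map $Jf:=(M^{-1/2}E_kf)_k$ is an isometry from $L_2(\R)$ into $\bigoplus_kL_2(\R)$, on which LTI systems act componentwise. Two times at distance $|t|$ are separated by at most $2\min(M,|t|/\Delta+1)$ of these windows. Hence, if $G$ is a constant matrix plus convolution with $g\in L_1(\R)$, Minkowski's inequality gives
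\[
\|JG-GJ\|\le\int|g(t)|\sqrt{2\min\{1,(|t|/\Delta+1)/M\}}\,dt\to0\qquad(M\to\infty).
\]
The same bound holds for $J^*G-GJ^*$ by taking adjoints. Fix $M$ so that both norms are at most $\eps$ for $G=P_{11},P_{12},P_{21}$.

Apply Lemma~\ref{le:net} to $\Gamma(a):=\Pi E_0Q(a)$ on the range of $\Pi E_0$, with one block per cell. Let $\tilde\Gamma^{(k)}$ and $Q^{(k)}$ be $\tilde\Gamma$ and $Q$ with the time origin moved to $k\Delta$. Define
\[
\tilde Q(r):=FS\,\frac1M\sum_k\tilde\Gamma^{(k)}(E_k\Pi Fr).
\]
On each cell, the input of the last filter is the same ReLU network applied to the preceding $M$ samples. So $\tilde Q$ defines a ReLU controller. As it is Lipschitz, we need only consider $n=0$.

Let $w\in L_{2+}$, $v:=Fw\in L_{2+}$, and $a:=\Pi P_{21}v$. Then $\|v\|\le\|w\|$ and $\|Ja-P_{21}Jv\|=O(\eps)\|w\|$. By Lemma~\ref{le:net}, for each $k$ there is a signal $u_k$ with
\begin{equation}\label{eq:uk}
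\|\tilde\Gamma^{(k)}((Ja)_k)-\Pi E_ku_k\|\le\eps\|(Ja)_k\|.
\end{equation}
It is a convex combination of signals $\lambda Q^{(k)}(a'/\lambda)$, where $a'$ is supported in the $k$th window and $\|a'-(Ja)_k\|\le\eps\|(Ja)_k\|$. To each of these we apply \eqref{eq:perf}, with disturbance $(Jv)_k/\lambda\ge0$ and noise $(a'-P_{21}(Jv)_k)/\lambda$. By convexity,
\[
\|P_{11}(Jv)_k+P_{12}u_k\|\le\gamma\|(Jv)_k\|+C\|(Ja-P_{21}Jv)_k\|+C\eps\|(Ja)_k\|.
\]
Taking $\ell_2$ norms over $k$, we see that $\mathbf u:=(u_k)_k$ satisfies
\[
\|P_{11}Jv+P_{12}\mathbf u\|\le(\gamma+O(\eps))\|w\|,\qquad\|\mathbf u\|\le2C\|a\|.
\]
By \eqref{eq:F} and \eqref{eq:uk}, $\tilde Q(P_{21}w)$ is within $O(\eps)\|w\|$ of $FSJ^*\mathbf u$. Using $J^*J=I$, the choice of $M$, and \eqref{eq:F} again, we conclude that
\[
\big\|P_{11}w+P_{12}\tilde Q(P_{21}w)-FSJ^*(P_{11}Jv+P_{12}\mathbf u)\big\|=O(\eps)\|w\|.
\]
Since $\|FSJ^*\|\le1$, this gives $\gamma(\tilde Q)\le\gamma+O(\eps)$.
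\end{proofof}

\section{Examples}

\subsection{A Scalar Sensitivity Problem}

Consider the single-input single-output feedback problem
\begin{equation}\label{eq:ex}
z=\frac{2}{s+1}\Big(\frac{1-s}{1+s}\Big)^Nw+\frac{1-s}{(1+s)^2}\,u,\qquad y=z+n .
\end{equation}

\begin{corollary}\label{co:sharp}
The plants \eqref{eq:ex} satisfy $\glin=\ginf=1$ for every $N$, while $\gnl\to1/\sqrt2$ as $N\to\infty$. Consequently, the supremum of $\glin/\gnl$ over all plants \eqref{eq:P} with $\ginf>0$ is $\sqrt2$.
\end{corollary}

\begin{proofof}{Corollary~\ref{co:sharp}}
By Proposition~\ref{pr:lin}, we may compute $\glin$ and $\ginf$ with $N=0$ and $Q\in H_\infty$. Since $P_{12}(1)=0$, every such $Q$ gives $G_Q(1)=1$. The nonnegative unit signal $w(t)=\sqrt2e^{-t}$ satisfies $\ip w{G_Qw}=G_Q(1)$, so $\glin\ge1$.

For the upper bound, note that $P_{11}=1+\Theta$. With $F=1/(\eta s+1)$, the choice $Q=-\frac12(1+s)^2F^2$ gives $G_Q=F^2+(1-F^2)P_{11}$, whose norm tends to $1$ as $\eta\to0$. Thus $\glin=\ginf=1$. The remaining claims follow from Theorems~\ref{th:main} and~\ref{th:floor}.
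\end{proofof}

\subsection{Robust Stabilization}

The separation also affects which loops of Section~\ref{sub:motiv} can be stabilized.

\begin{corollary}\label{co:rob}
Let $1<\rho<\sqrt2$, and let $N$ be sufficiently large. Close \eqref{eq:ex} with $w=\Phi(z)+d$, where $\Phi$ ranges over all causal, possibly dynamic and time-varying, operators with nonnegative output and gain at most $\rho$.
\begin{itemize}
\item[(i)] There are a ReLU controller and a constant $C$ such that, for every $\Phi$, every solution satisfies $\|z\|\le C(\|d\|+\|n\|)$.
\item[(ii)] For every finite-dimensional LTI controller that stabilizes \eqref{eq:ex}, some $\Phi$ and some $d\in L_{2+}$ give $z\notin L_2$, with $n=0$.
\end{itemize}
\end{corollary}

\begin{proofof}{Corollary~\ref{co:rob}}
Part (i) follows from Corollary~\ref{co:sharp}, Theorem~\ref{th:relu}, and Section~\ref{sub:motiv}.

For (ii), we adapt the usual converse small gain construction; compare \cite{Shamma}. The closed loop $G$ has $\|G\|_{2+}\ge1$, so $\rho\|Gw_0\|>1$ for some compactly supported unit signal $w_0\ge0$. Let $g_i$ be the norm of $Gw_0$ on $[iT,(i+1)T)$. Since $Gw_0$ decays exponentially, we can take $T$ so large that $w_0$ is supported in $[0,T)$ and
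\[
\sigma:=\rho\Big(g_0-\sum_{i\ge1}g_i\Big)>1 .
\]
Define $\Phi(z):=\sum_{k\ge1}\alpha_kw_0(\cdot-kT)$, where $\alpha_k:=\rho\|z\|_{[(k-1)T,kT]}$. This operator is causal, has nonnegative output, and has gain at most $\rho$. With $d=w_0$ and $\alpha_0:=1$, we have $\alpha_{k+1}\ge\rho(g_0\alpha_k-\sum_{i=1}^kg_i\alpha_{k-i})$. Induction gives $\alpha_{k+1}\ge\sigma\alpha_k$, so $z\notin L_2$.
\end{proofof}

\section{Conclusion and Future Works}

For the plants \eqref{eq:P}, knowing the sign of the disturbance reduces the optimal $L_2$ gain by a factor of at most $\sqrt2$. Nonlinear feedback can come arbitrarily close to this factor on plants where linear feedback gains nothing, and ReLU controllers always approach the nonlinear optimum.

The proofs do not give a practical design method. They provide no explicit rate in Theorem~\ref{th:main} and no bound on the network size in Theorem~\ref{th:relu}. The separation also uses partial measurement, and we have not determined the largest advantage of nonlinear control under state feedback.

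\appendix

\section*{Oscillatory Integrals for the All-Pass Chain}

We use stationary phase with a parameter \cite[Sec.~7.7]{Hormander} and van der Corput's lemma \cite[Ch.~VIII, Sec.~1.2]{Stein}. The latter states that if a real smooth $\vartheta$ satisfies $|\vartheta^{(k)}|\ge c_0>0$ on an interval for some $k\ge2$, then on that interval
\begin{equation}\label{eq:vdc}
\Big|\int a\,e^{\ii N\vartheta}\Big|\le C(k)(c_0N)^{-1/k}\Big(\max|a|+\int|a'|\Big).
\end{equation}

\begin{proofof}{Lemma~\ref{le:chirp}}
For $0<x<2$, the phase $2\arctan\omega-x\omega$ has exactly one positive critical point, $\omega(x)=\sqrt{2/x-1}$, and it is nondegenerate. The critical value $\psi(x)$ satisfies $\psi'=-\omega(x)$, so
\[
\psi''(x)=x^{-3/2}(2-x)^{-1/2}.
\]
Let $\mathcal I\subset(0,2)$ be a compact interval whose interior contains every $x$ for which $\omega(x)$ lies in the support of some $f\in\mathcal F$. Stationary phase gives, uniformly for $x\in\mathcal I$,
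\[
k_{f,N}(x)=\operatorname{Re}\big[a_f(x)e^{\ii N\psi(x)}\big]+O(N^{-1}).
\]
Here $a_f$ is $f(\omega(x))$ times a smooth function independent of $N$, so it is supported in the interior of $\mathcal I$. Let $\chi_{f,N}$ be the leading term, extended by zero. For $x\notin\mathcal I$, the $\omega$-derivative of the phase has modulus at least a positive constant times $1+|x|$ on the support of $f$. Two integrations by parts give $k_{f,N}(x)=O(N^{-3/2}(1+x^2)^{-1})$ there. This proves (i).

For (ii), fix an odd $d$, signs $\sigma_l\in\{\pm1\}$, and $x\in\mathcal I^d$. We claim that
\begin{equation}\label{eq:nonres}
\sum_{l=1}^d\sigma_l\psi^{(k)}(x_l)\ne0\quad\text{for some }k\ge2 .
\end{equation}
Collect equal values of $x_l$ and discard those whose signs sum to zero. Since $d$ is odd, at least one value remains. Denote the remaining values by $y_1<\dots<y_m$ and their nonzero total coefficients by $b_1,\dots,b_m$. The function $\tau\mapsto\sum_ib_i\psi''(y_i-\tau)$ is real analytic on $(y_m-2,y_1)$, which contains $0$. As $\tau\uparrow y_1$, its first term is unbounded and the others stay bounded. So it is not identically zero, and one of its Taylor coefficients at $0$ is nonzero. This is \eqref{eq:nonres}.

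By compactness of $\mathcal I^d$, there are $L$ and $c_0>0$ such that, for every $x\in\mathcal I^d$ and all signs, the sum in \eqref{eq:nonres} has modulus at least $2c_0$ for some $2\le k\le L$.

Expand the real parts in the integral in (ii). We obtain $2^d$ oscillatory integrals with phases $\vartheta(\tau)=\sum_l\sigma_l\psi(s_l-\tau)$ and amplitudes uniformly bounded in $C^1$. Each is taken over the interval $\{\tau\in\mathcal J:\ s_l-\tau\in\mathcal I\ \text{for all }l\}$, of length less than $2$. The derivatives of $\psi$ up to order $L+1$ are bounded on $\mathcal I$. Hence this interval splits into a uniformly bounded number of pieces, on each of which $|\vartheta^{(k)}|\ge c_0$ for a single $k\in\{2,\dots,L\}$. Now \eqref{eq:vdc} gives (ii) with $\kappa_d=1/L$.
\end{proofof}

\section*{Approximation of Causal Maps by ReLU Networks}

\begin{proofof}{Lemma~\ref{le:net}}
Fix $0<\delta<1$. Let $\bar\Gamma$ be the multilinear interpolant of $\Gamma$ on a cubic lattice through $0$ whose cubes have diameter $\delta$. It is continuous and causal, and $\bar\Gamma(a)$ is a convex combination of values $\Gamma(a')$ with $|a'-a|\le\delta$. Write $a_{\ge i}$, $a_{\le i}$, and $a_{<i}$ for $a$ with the other blocks set to zero. Define
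\[
\Gamma^i(a):=|a_i|\,\bar\Gamma(a_{\ge i}/|a_i|)\quad(a_i\ne0),\qquad\Gamma^i(a):=0\quad(a_i=0).
\]
This map restarts $\bar\Gamma$ at index $i$ on the scale $|a_i|$. It is positively homogeneous. Moreover, $\Gamma^i_j=0$ for $j<i$, while for $j\ge i$ the block $\Gamma_j^i$ depends only on $a_{\le j}$ and satisfies $|\Gamma^i_j(a)|\le2C|a_{\le j}|$.

Let $\beta:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[0,\delta/2]$ and to $0$ on $[\delta,1]$. Put $\beta_i:=\beta(|a_{<i}|/|a_{\le i}|)$, with $\beta_i:=1$ if $a_{\le i}=0$. Define
\[
\hat\Gamma_j:=\sum_{i\le j}\beta_i\prod_{i<k\le j}(1-\beta_k)\,\Gamma^i_j .
\]
The map $\hat\Gamma$ is causal and positively homogeneous. We check that its $(i,j)$ term is continuous. This is clear where $a_i\ne0$, and it follows from the bound on $\Gamma^i_j$ where $a_{\le j}=0$. Suppose $a_i=0$ and $a_{\le j}\ne0$. If $a_{<i}\ne0$, then $\beta_i=0$ nearby. Otherwise the first nonzero block has an index $k\in(i,j]$, and $\beta_k=1$ nearby. In both cases the term vanishes in a neighborhood.

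Now fix $a\ne0$. Mark each index $i$ independently with probability $\beta_i$, and note that $\beta_1=1$. If $I(j)$ is the last marked index not exceeding $j$, then $\hat\Gamma_j(a)=\mathbb E\,\Gamma^{I(j)}_j(a)$. Put $I:=I(M)$. The first nonzero block is always marked, so $a_I\ne0$ and $|a_{<I}|\le\delta|a|$. The vector $(\Gamma_j^{I(j)}(a))_j$ agrees with $\Gamma^I(a)$ for $j\ge I$, and differs from it by at most $2C\delta|a|$ in each earlier block. Also, $\Gamma^I(a)$ is a convex combination of vectors $\lambda\Gamma(a'/\lambda)$ with $\lambda=|a_I|$ and $|a'-a|\le2\delta|a|$. If $2\delta\le\eps$, taking expectations shows that $\hat\Gamma(a)$ is within $2C\delta\sqrt M|a|$ of the required convex hull. We choose $\delta$ so that this is at most $\eps|a|/2$.

Finally, the scalar ReLU networks in the variables $a_1,\dots,a_j$ form a vector lattice. They interpolate arbitrary values at any two points of the unit sphere, including antipodal ones. By the lattice form of the Stone--Weierstrass theorem, they are dense in the continuous functions on that sphere. Approximating each component of each $\hat\Gamma_j$ and using homogeneity, we obtain a causal ReLU network with $|\tilde\Gamma(a)-\hat\Gamma(a)|\le\eps|a|/2$ for all $a$.
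\end{proofof}

\end{document}
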